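\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathsf{X}}
\newcommand{\Y}{\mathsf{Y}}
\newcommand{\pf}[1]{\noindent{\bf Proof of #1}.}
\newcommand{\eop}{\hfill$\square$\medskip}

\begin{document}

\title{Exact unbiasedness and maximal bias of the\\ two-sample Cram\'er--von Mises test}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study whether the power of the two-sample Cram\'er--von Mises test can fall below its size. For equal sample sizes we prove that it cannot: beyond a sample size that depends only on the level, the test is strictly unbiased against every pair of distinct continuous distributions. For unequal large sample sizes $m,n$ with bounded ratio the test is always biased, even if $|m-n|=1$. Its maximal bias is asymptotic to an explicit constant times $(m-n)^2/\{mn(m+n)\}$, which is proportional to the variance of the first H\'ajek projection of the statistic. Both results follow from an expansion of the power function whose error is relative to the size of the alternative. The expansion holds however close the two distributions are, and it needs no densities. An example shows that equal sample sizes do not give unbiasedness at all levels simultaneously.
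\end{abstract}

\section{Introduction}

A basic requirement on a two-sample test is that it should reject at least as often when the populations differ as when they agree. A test with this property is called unbiased. Let $X_1,\dots,X_m\stackrel{iid}{\sim}F$ and $Y_1,\dots,Y_n\stackrel{iid}{\sim}G$ be independent samples from continuous distributions, put $N=m+n$, and consider
\[
H_0:F=G\quad\text{vs}\quad H_a:F\ne G .
\]
Write $F_m$, $G_n$ and $H_N$ for the empirical distribution functions of the two samples and of their union. Curry, Dang and Sang \cite{CDS} studied the contrast of rank distances
\begin{align}
T=\frac{mn}{N}\Big\{&\frac1{mn}\sum_{i,j}|H_N(X_i)-H_N(Y_j)|-\frac1{2m^2}\sum_{i,j}|H_N(X_i)-H_N(X_j)|\nonumber\\
&-\frac1{2n^2}\sum_{i,j}|H_N(Y_i)-H_N(Y_j)|\Big\}.\label{T}
\end{align}
In the absence of ties, $T$ is the classical Cram\'er--von Mises statistic $\frac{mn}N\int(F_m-G_n)^2dH_N$; see Deb and Sen \cite{DS} or Lemma \ref{word}. (In the four-point example of \cite{CDS}, both equal $1/8$.) Its null distribution was studied by Rosenblatt \cite{Ros}, Fisz \cite{Fisz} and Anderson \cite{And62}. The corresponding population quantity is
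\[
D=\int(F-G)^2\,dH,\qquad H=\tfrac mNF+\tfrac nNG .
\]

Curry, Dang and Sang computed the first two H\'ajek projections of $T$ under $H_0$. The first has variance $(m-n)^2/(180mnN)$, so it vanishes exactly when $m=n$. The second is governed by a kernel whose nonzero eigenvalues all have one sign. These projections describe the slope and the curvature of $\E T$ at the null hypothesis, and they suggest that the test is unbiased exactly when $m=n$. The power, however, is the mean of a discontinuous function of the lattice variable $T$. Information on $\E T$ does not determine its behavior.

In this paper we prove that the suggestion is correct at each fixed level, for all large samples of comparable sizes. We also find the maximal bias when $m\ne n$. The unbiasedness statement is an exact inequality between finite-sample probabilities, and one sample size serves for all alternatives.

The problem has a long history. Lehmann \cite{Leh51} observed that two $X$'s lie on the same side of two $Y$'s with probability $1/3+2D$. Counting this event over disjoint quadruples, he obtained a strictly unbiased binomial test. That test needs $D$ to be of order at least $N^{-1/2}$, whereas $T$ detects $D$ of order $N^{-1}$. Counting over all quadruples gives an increasing function of $T$ when $m=n$, but the binomial argument is then lost. Lehmann \cite[p.~240]{Leh59} later raised the question of unbiasedness for the two-sided Wilcoxon test and similar rank tests.

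Most related results are negative. Sugiura \cite{Sug} showed that the two-sided Wilcoxon test can be biased, and Sugiura, Murakami, Lee and Maeda \cite{SMLM} did so for equal sample sizes. Thompson \cite{Tho} found bias in the one-sample Cram\'er--von Mises test. Gordon and Klebanov \cite{GK} and Bubeliny \cite{Bub} examined the two-sample Kolmogorov--Smirnov test at its smallest levels. Jure\v ckov\'a and Kalina \cite{JK} discuss how rarely finite-sample unbiasedness has been verified. On the positive side, the limiting Cram\'er--von Mises test is unbiased by Anderson's inequality \cite{And55}, and Neuhaus \cite{Neu} analyzed its power function. Such limit results cannot decide the finite-sample question. The gain in power tends to zero with $D$, so any additive error bound, even one of the order $1/N$ known for degenerate $U$-statistics \cite{BG}, leaves a set of alternatives undecided. To our knowledge, the unbiasedness of the balanced two-sample test at a fixed level has not been established before.

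Section \ref{main} states the results. Section \ref{multi} gives a consequence for multivariate data, and Section \ref{summary} is a summary. The proofs are collected in Section \ref{proofs}.

\section{Main Results}\label{main}

Fix $\rho\in(0,1/2]$ and a compact interval $I\subset(0,\infty)$. We always assume that $\rho\le m/N\le1-\rho$ and that the critical value $c$ lies in $I$. It may depend on $m$ and $n$. The exact size and power of the test are
\[
\alpha=P_{H_0}(T>c),\qquad \beta(F,G)=P_{F,G}(T>c).
\]
Put
\[
p=\frac mN,\qquad q=\frac nN,\qquad \sigma=\sqrt{\frac{mn}N},\qquad \gamma=\frac{q-p}{\sigma}=\frac{n-m}{\sqrt{mnN}} .
\]
An alternative is described by the functions
\[
\Delta=(F-G)\circ H^{-1},\qquad \mu=\sigma\Delta
\]
on $[0,1]$. Indeed, $H(X_i)$ and $H(Y_j)$ almost surely have the same ranks as the observations, and their distribution functions are $t+q\Delta(t)$ and $t-p\Delta(t)$. The functions $\Delta$ that occur are exactly the Lipschitz functions with
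\begin{equation}\label{adm}
\Delta(0)=\Delta(1)=0,\qquad -1/q\le\Delta'\le1/p .
\end{equation}
We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $\mathcal L^2[0,1]$. Thus $\|\mu\|^2=mnD/N$.

Let $B$ be a Brownian bridge. The limiting power function is
\[
\Pi(\mu)=P(\|B+\mu\|^2>c).
\]
We begin with equal sample sizes.

\begin{theorem}\label{balanced}
There are $n_0$ and $\delta>0$, depending only on $I$, such that for $m=n\ge n_0$, all $c\in I$ and all continuous $F$ and $G$,
\[
\beta(F,G)\ \ge\ \alpha+\delta\min\{1,nD\}.
\]
In particular, $\beta(F,G)>\alpha$ whenever $F\ne G$. Moreover,
\begin{equation}\label{ratio}
\sup_{c\in I}\ \sup_{F\ne G}\left|\frac{\beta(F,G)-\alpha}{\Pi(\mu)-\Pi(0)}-1\right|\longrightarrow0\qquad(m=n\to\infty).
\end{equation}
\end{theorem}

For unequal sample sizes we need some densities. Let $\lambda_k=1/(\pi k)^2$ and $Q=\sum_k\lambda_k\xi_k^2$, where the $\xi_k$ are independent standard normal variables. This is the limit of $T$ under $H_0$. With two further independent chi-square variables with two degrees of freedom, put
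\[
Q_k=Q+\lambda_k\chi^2_2,\qquad Q_{k,l}=Q+\lambda_k\chi_2^2+\lambda_l\tilde\chi^2_2 .
\]
Let $f$, $f_k$ and $f_{k,l}$ be the densities of $Q$, $Q_k$ and $Q_{k,l}$.

\begin{theorem}\label{bias}
Uniformly in $m/N\in[\rho,1-\rho]$ and $c\in I$, for all large $N$,
\[
\alpha-\inf_{F,G}\beta(F,G)=\big\{K(c)+O(N^{-1/100})\big\}\frac{(m-n)^2}{mnN},
\qquad
K(c)=\sum_{k=1}^\infty\frac{f_{k,2k}(c)^2}{2\pi^2k^2f_{2k}(c)} .
\]
The function $K$ is bounded away from $0$ and $\infty$ on $I$. Hence, for $N\ge N_0(\rho,I)$, the test is unbiased if and only if $m=n$.
\end{theorem}

So the maximal bias is asymptotic to $180K(c)$ times the variance of the first H\'ajek projection. The proof shows that it is asymptotically attained at partial sums of
\begin{equation}\label{worst}
\Delta(t)=-\Big(\frac1m-\frac1n\Big)\sum_{k\ge1}\frac{f_{k,2k}(c)}{\pi kf_{2k}(c)}\sin2\pi kt .
\end{equation}
This function is antisymmetric about $t=1/2$. It represents a difference in spread about a common median.

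Both theorems come from the following expansion. Define
\[
\ell(t)=\sum_{k=1}^\infty\frac{2f_{k,2k}(c)}{\pi k}\sin2\pi kt,\qquad 0<t<1 .
\]

\begin{theorem}\label{expansion}
For every $R>0$ there are $C$ and $N_1$, depending only on $\rho$, $I$ and $R$, such that for $N\ge N_1$ and all continuous $F,G$ with $\|\mu\|\le R$,
\[
\big|\beta(F,G)-\alpha-\{\Pi(\mu)-\Pi(0)\}-\gamma\langle\ell,\mu\rangle\big|\le CN^{-1/100}\big(\|\mu\|^2+|\gamma|\,\|\mu\|\big).
\]
\end{theorem}

There is no lower bound on $\|\mu\|$ here, and $F$ and $G$ may be mutually singular. The factor $|\gamma|$ in the error is what allows us to treat $|m-n|=1$, where $\gamma$ is of order $N^{-3/2}$. We have not tried to optimize the exponent $1/100$.

\begin{remark}\rm
The randomized test with a prescribed size in $(0,1)$ is a mixture of two tests of the above form. Their critical values converge to the corresponding quantile of $Q$. Theorem \ref{balanced} therefore applies to it, with $n_0$ depending only on the size. The proof of Theorem \ref{bias} also applies, with $K$ evaluated at that quantile and an error term $o(1)$.
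\end{remark}

One might hope for a coupling that proves unbiasedness for $m=n$ at every level. No such argument exists.

\begin{theorem}\label{small}
For every $m=n\ge3$, the test based on $T$ with size $4/\binom{2n}{n}$ is biased.
\end{theorem}

This rejection region is also that of a two-sided Wilcoxon test, so the example is of the kind found in \cite{SMLM}. We include it to show that $n_0$ must depend on the level.

\section{Multivariate Extension}\label{multi}

Since $n_0$ does not depend on the distributions, Theorem \ref{balanced} can be applied after any reduction of the data to one dimension. Let $F$ and $G$ now be arbitrary distributions on $\mathbb R^d$. Let $\mathcal S:\mathbb R^d\to\mathbb R$ be a random, jointly measurable score that is independent of the two samples. It may be a random projection, or a classifier or spatial rank coordinate computed from a pilot sample. Compute $T$ from the values $\mathcal S(X_i)$ and $\mathcal S(Y_j)$, breaking ties at random.

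\begin{theorem}\label{score}
Let $m=n\ge n_0$, with $n_0$ as in Theorem \ref{balanced}. For every $d$, the resulting test is distribution-free and unbiased. Its power exceeds its size whenever the images of $F$ and $G$ under $\mathcal S$ differ with positive probability. If $\mathcal S$ is the projection on a uniformly distributed direction, this is so for all $F\ne G$.
\end{theorem}

The spatial rank statistic $T_M$ of \cite{CDS} is not of this form, and we make no claim about it.

\section{Summary}\label{summary}

At a fixed level and for large samples of comparable sizes, the two-sample Cram\'er--von Mises test is unbiased exactly when the design is balanced. In the balanced case, the limiting power function gives the gain in power with a relative error that tends to zero uniformly over all alternatives. In the unbalanced case, the first H\'ajek projection does not affect the limit law, but it determines the order of the bias.

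The proof gives no useful numerical value of $n_0$. It remains open how fast the level may decrease with $n$, and whether Theorem \ref{bias} holds for unbounded sample size ratios. The Anderson--Darling test would need further ideas, because our bound on the characteristic function uses the arithmetic structure of $T$.

\section{Proofs}\label{proofs}

We first express the derivatives of the power in terms of $\Delta$ alone, without $\Delta'$. We then show that the indicator of $\{T>c\}$ can be replaced by a smooth function in these expressions. Finally we evaluate the derivatives for the smooth function.

The observations are taken to lie in $[0,1]$, with $H(t)=t$. The letters $C$ and $\delta$ denote positive constants that may change from line to line. They depend only on $\rho$, $I$, $R$ and on fixed orders of moments or derivatives. In all estimates $N$ is large, and
\[
M=N^{1/100}.
\]
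By \eqref{adm}, $\|\Delta\|_\infty^3\le C\|\Delta\|^2$. Hence $\|\mu\|\le R$ implies
\begin{equation}\label{sup}
\|\Delta\|_\infty\le CN^{-1/3},\qquad\|\mu\|_\infty\le CN^{1/6}.
\end{equation}

Reading the sample labels in increasing order of the observations gives a word with $m$ letters $\X$ and $n$ letters $\Y$. Give $\X$ the weight $q$ and $\Y$ the weight $-p$. Let $S_k$ be the sum of the first $k$ weights. Let $V_0$, $V_1$ and $V_2$ be the numbers of subsequences $\X\Y$, $\X\X\Y$ and $\Y\Y\X$, not necessarily consecutive.

\begin{lemma}\label{word}
We have $mnT=\sum_{k=1}^NS_k^2$. If an adjacent pair $\Y\X$ is preceded by letters of total weight $S$, replacing it by $\X\Y$ increases $mnT$ by $2S+q-p$. For a constant $W_0=W_0(m,n)$,
\begin{equation}\label{cubic}
mnT=W_0+(q-p)V_0+2qV_1+2pV_2 .
\end{equation}
\end{lemma}

\pf{Lemma \ref{word}} Let $\epsilon_k$ be the weights. By \eqref{T}, $mnT=-\sum_{k<l}\epsilon_k\epsilon_l(l-k)$. The weights sum to zero, so $\sum_{k\le j<l}\epsilon_k\epsilon_l=-S_j^2$. Summing over $j$ gives the first claim. The exchange replaces one partial sum $S-p$ by $S+q$, which gives the second. If the pair is preceded by $a$ letters $\X$ and $b$ letters $\Y$, then $S=qa-pb$, and $(V_0,V_1,V_2)$ changes by $(1,a,-b)$. So both sides of \eqref{cubic} change by the same amount. Any two words are connected by such exchanges. \eop

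The process $Z=\sigma(F_m-G_n)$ equals $S_k/\sigma$ at the $k$th smallest observation. Thus $T=\int Z^2dH_N$ and $0\le T\le N$. By \eqref{cubic}, $T$ takes values in a translate $\mathbb L$ of $h\mathbb Z$, where
\[
h=\frac{d_0}{mnN},\qquad d_0=\gcd(n-m,2n),\qquad N^{-3}\le h\le CN^{-2}.
\]

For $0\le s\le1$, let $\E_s$ be the expectation when the samples come from
\[
F^s(t)=t+sq\Delta(t),\qquad G^s(t)=t-sp\Delta(t).
\]
For a short word $\mathsf w$, let $\E_s^{t:\mathsf w}$ be the expectation when the letters of $\mathsf w$ are placed consecutively at the location $t$. The remaining letters are placed independently according to $F^s$ and $G^s$, and the totals remain $m$ and $n$. We extend this notation linearly in $\mathsf w$, and also to two distinct locations. An expectation in which at most four letters are fixed in this way, at no more than two locations, is called \emph{pinned}.

\begin{lemma}\label{deriv}
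Let $m,n\ge2$, let $\Psi$ be a function of the word, and put $\beta_\Psi(s)=\E_s\Psi$. Then
\begin{align}
\beta_\Psi'(s)={}&mn\int_0^1\Delta(t)\,\E_s^{t:\X\Y-\Y\X}\Psi\,dt,\label{d1}\\
\beta_\Psi''(s)={}&mn(m-1)(n-1)\int_0^1\!\!\int_0^1\Delta(t)\Delta(v)\,\E_s^{t:\X\Y-\Y\X,\ v:\X\Y-\Y\X}\Psi\,dt\,dv\nonumber\\
&+mn(m-1)q\int_0^1\Delta(t)^2\,\E_s^{t:\X\X\Y-2\X\Y\X+\Y\X\X}\Psi\,dt\nonumber\\
&+mn(n-1)p\int_0^1\Delta(t)^2\,\E_s^{t:\X\Y\Y-2\Y\X\Y+\Y\Y\X}\Psi\,dt.\label{d2}
\end{align}
If $m=n$ and $\Psi$ is a function of $T$, then $\beta'_\Psi(0)=0$.
\end{lemma}

\pf{Lemma \ref{deriv}} We differentiate the product measure one factor at a time. Given the other observations, $\Psi$ is a step function $\psi$ of $X_1$, with jumps only at the $Y_j$. Since $\Delta(0)=\Delta(1)=0$,
\[
\frac d{ds}\int\psi\,dF^s=q\int\psi\,d\Delta=q\sum_j\Delta(Y_j)\{\psi(Y_j-)-\psi(Y_j+)\}.
\]
So the $X$'s together contribute $mnq\int\Delta(t)\E_s^{t:\X\Y-\Y\X}\Psi\,dG^s(t)$. The $Y$'s contribute the same expression with $p\,dF^s$ in place of $q\,dG^s$. Since $p\,dF^s+q\,dG^s=dt$, we get \eqref{d1}.

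Now apply the same calculation to $\E_s^{t:\X\Y-\Y\X}\Psi$, which has $m-1$ and $n-1$ free letters. The jumps at free letters give the first line of \eqref{d2}. There is one more jump, at $t$. For a free $\X$, it contributes $q\Delta(t)$ times the expectation pinned at $(\X\X\Y-\X\Y\X)-(\X\Y\X-\Y\X\X)$. For a free $\Y$, it contributes $-p\Delta(t)$ times the expectation pinned at $(\Y\X\Y-\Y\Y\X)-(\X\Y\Y-\Y\X\Y)$. This proves \eqref{d2}.

If $m=n$, then $T$ is invariant under interchanging the two letters. Hence the integrand of \eqref{d1} vanishes at $s=0$. \eop

The next lemma controls the characteristic function of $T$ over its whole period. The proof uses Weyl differencing, whose use for characteristic functions of nonlinear statistics goes back to G\"otze \cite{Got}. Under the alternatives allowed here, the word may consist of long runs of equal letters. We therefore resample groups of observations within long intervals.

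\begin{lemma}\label{cf}
If $\|\mu\|\le R$, then for every pinned expectation $\E^*$,
\[
|\E^*e^{i\theta T}|\le C\exp(-\delta M^{1/3}),\qquad M\le|\theta|\le\pi/h .
\]
\end{lemma}

\pf{Lemma \ref{cf}} Divide $[0,1]$ into $\nu=\lfloor M^{1/3}\rfloor$ equal blocks, and put $L=N/\nu$. By \eqref{sup}, each sixth of a block has mass $(1+o(1))/(6\nu)$ under both $F^s$ and $G^s$. Outside an event of probability $C\nu e^{-\delta L}$, every block contains between $\rho L/2$ and $2L$ letters of each kind. Condition on an assignment of the observations to blocks with this property. The observations are then still independent.

Put $u=\theta/(mn)$, $\omega_1=2qu$ and $\omega_2=2pu$. By \eqref{cubic}, $\theta T$ is a constant plus a sum of independent terms, one for each block. The term of a block is
\[
\Phi=\Omega V_0'+\omega_1V_1'+\omega_2V_2',\qquad\Omega=(q-p)u+a\omega_1-b\omega_2 .
\]
Here $V_0',V_1',V_2'$ count subsequences inside the block, and $a,b$ are the numbers of letters $\X,\Y$ in earlier blocks. It suffices to prove that $|\E e^{i\Phi}|\le1-\delta$ for each block without pinned letters.

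Choose $r\le3$ disjoint groups of observations in the block, and take an independent copy of each group. Let $\Xi$ be the alternating sum of $\Phi$ over the $2^r$ choices between originals and copies. Any term of $\Phi$ that does not involve all $r$ groups cancels in $\Xi$. For a suitable constant $\phi$ we have $\E|e^{i\Phi}-e^{i\phi}|^2=2(1-|\E e^{i\Phi}|)$. Each of the $2^r$ summands has the law of $\Phi$, and the signs sum to zero. The triangle inequality gives
\[
\E(1-\cos\Xi)=\tfrac12\E|e^{i\Xi}-1|^2\le4^r(1-|\E e^{i\Phi}|).
\]
So we need groups for which $\E(1-\cos\Xi)\ge\delta$.

Let $\eta$ be the larger of the distances of $\omega_1$ and $\omega_2$ from $2\pi\mathbb Z$. In the first two cases we assume that it is attained by $\omega_1$. Otherwise the roles of the letters are interchanged.

\emph{Case 1: $\eta\ge L^{-3/2}$.} Take two groups of $X$'s and one group of $Y$'s, each of size $j$. Only $V_1'$ survives, so $\Xi=\omega_1\Lambda$ with an integer $\Lambda$, and $\cos\Xi=\cos\eta\Lambda$. The variable $\Lambda$ is a sum of $j^3$ bounded terms. Each term is the threefold difference of $\mathbf 1\{x<y\}\mathbf 1\{\tilde x<y\}$ over pairs $(x,x')$, $(\tilde x,\tilde x')$ and $(y,y')$, where primes denote copies. It equals $1$ when $x,\tilde x,y,\tilde x',y',x'$ lie in the six consecutive sixths of the block. This event has probability at least $\delta$.

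A term changes sign when one of its points is exchanged with its copy. Given the unordered pairs, $\Lambda$ is therefore a trilinear form in independent random signs. Orthogonality and Khintchine's inequality give
\[
\E\Lambda^2\ge\delta j^3,\qquad\E\Lambda^4\le Cj^6 .
\]
Let $\tau$ be a small constant. If $\eta>\tau$, take $j=1$ and use $P(\Lambda=1)\ge\delta$. Otherwise take $j=\lfloor(\tau/\eta)^{2/3}\rfloor$. Then $1\le j\le\rho L/4$ and $\tau/3\le\eta j^{3/2}\le\tau$. The inequality $1-\cos x\ge x^2/2-x^4/24$ gives the required bound.

\emph{Case 2: $L^{-2}\le\eta<L^{-3/2}$.} Take two groups of $X$'s of size $j$. Again $\Xi=\omega_1\Lambda$, where $\Lambda$ is now a sum of $j^2$ terms
\[
\sum_y\big(\mathbf 1\{x<y\}-\mathbf 1\{x'<y\}\big)\big(\mathbf 1\{\tilde x<y\}-\mathbf 1\{\tilde x'<y\}\big).
\]
The sum runs over all $Y$'s in the block, so its modulus is at most $2L$. If $x,\tilde x$ lie in the first sixth and $x',\tilde x'$ in the last, its conditional mean is at least $\delta L$. As before, $\E\Lambda^2\ge\delta j^2L^2$ and $\E\Lambda^4\le Cj^4L^4$. Take $j=\lfloor\tau/(\eta L)\rfloor$. Then $1\le j\le\rho L/4$ and $\tau/2\le\eta jL\le\tau$, and the bound follows in the same way.

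\emph{Case 3: $\eta<L^{-2}$.} Let $2\pi j_1$ and $2\pi j_2$ be the multiples of $2\pi$ nearest to $\omega_1$ and $\omega_2$. Since $m\omega_1=n\omega_2$, we have $2\pi|mj_1-nj_2|\le NL^{-2}<1$. Thus $mj_1=nj_2$. Put $u_0=\pi(j_1+j_2)$. Then
\[
|u-u_0|<L^{-2},\qquad 2qu_0=2\pi j_1,\qquad(q-p)u_0=\pi(j_1-j_2).
\]
Suppose that $j_1-j_2$ is even. Then $d_0u_0/N\in2\pi\mathbb Z$. Since $|u|\le\pi N/d_0$, this forces $u_0=0$. Hence $|\theta|\le N^2L^{-2}=\nu^2<M$, contrary to assumption.

So $j_1-j_2$ is odd, and $\Omega\equiv\pi+O(NL^{-2})$ modulo $2\pi$. Take two groups, consisting of one $X$ and of one $Y$. On the event $x<y<x'<y'$, which has probability at least $\delta$, the twofold difference of $V_0'$ is $1$. Those of $V_1'$ and $V_2'$ are integers of size $O(L)$. Thus $\Xi\equiv\pi+o(1)$ on this event. This completes the proof. \eop

\begin{lemma}\label{smooth}
There is a smooth function $g$, depending on $m$, $n$ and $c$, such that
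\begin{equation}\label{g}
\|g^{(r)}\|_\infty\le C_rM^r\quad(r\ge0),\qquad|g(x)-\mathbf 1\{x>c\}|\le C(1+M|x-c|)^{-2},
\end{equation}
and such that $\Psi=\mathbf 1\{T>c\}-g(T)$ satisfies, for $\|\mu\|\le R$,
\[
|\beta_\Psi(1)-\beta_\Psi(0)|\le CN^{-1}(\|\mu\|^2+|\gamma|\,\|\mu\|).
\]
\end{lemma}

\pf{Lemma \ref{smooth}} Let $w$ be a real even Schwartz function whose Fourier transform $\hat w$ equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Define
\[
g(x)=\sum_{y\in\mathbb L,\ y>c}hMw(M(x-y)).
\]
By Poisson summation, the same sum over all of $\mathbb L$ equals $1$. Since $hM\le1$, the decay of $w$ and its derivatives gives \eqref{g}. For $y\in\mathbb L$,
\[
\mathbf 1\{T=y\}-hMw(M(T-y))=\frac h{2\pi}\int_{-\pi/h}^{\pi/h}\{1-\hat w(\theta/M)\}e^{i\theta(T-y)}d\theta .
\]
The function $\Psi$ is the sum of the left side over $y>c$. There are at most $3N^4$ terms with $y\le2N$, and Lemma \ref{cf} applies to each. The remaining terms sum to $O(N^{-10})$, because $T\le N$. Hence $|\E^*\Psi|\le CN^{-10}$ for every pinned expectation.

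Lemma \ref{deriv} now gives $|\beta_\Psi''(s)|\le CN^{-6}\|\Delta\|^2$ and $|\beta'_\Psi(0)|\le CN^{-8}\|\Delta\|$. If $m=n$, then $\beta_\Psi'(0)=0$. Otherwise $|\gamma|\ge N^{-3/2}$. Taylor's formula completes the proof. \eop

We next collect facts on the Gaussian limit. Put $\phi_l(t)=\sqrt2\sin\pi lt$ and $\mu_l=\langle\mu,\phi_l\rangle$. We use the expansion $B=\sum_l\sqrt{\lambda_l}\,\xi_l\phi_l$, so that $\|B\|^2=Q$.

\begin{lemma}\label{gauss}
\begin{enumerate}
\item[(a)] The numbers $f_l(c)$ and $f_{k,2k}(c)$ lie in $[\delta,C]$ for all $k,l$ and $c\in I$.
\item[(b)] $\Pi(\mu)-\Pi(0)=\sum_lf_l(c)\mu_l^2+O(\|\mu\|^4)$, and $\Pi(\mu)-\Pi(0)\ge\delta\min\{1,\|\mu\|^2\}$.
\item[(c)] $\E g(\|B+\mu\|^2)-\E g(Q)=\Pi(\mu)-\Pi(0)+O(\|\mu\|^2/M)$.
\item[(d)] On $(0,1)$, the function $\ell$ is bounded by $C$ and has Lipschitz constant at most $C$. It differs by at most $C/M$ from the continuous function
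\[
\ell_g(t)=\sum_{k\ge1}\frac{2\,\E g'(Q_{k,2k})}{\pi k}\sin2\pi kt .
\]
\end{enumerate}
\end{lemma}

\pf{Lemma \ref{gauss}} The characteristic function $\chi(\theta)=\prod_l(1-2i\theta\lambda_l)^{-1/2}$ of $Q$ decays faster than any power. Adding $\lambda_k\chi_2^2$ to $Q$ multiplies it by $(1-2i\theta\lambda_k)^{-1}$. By Fourier inversion, $f$ and $f'$ are bounded. For the same reason $f_k-f$ and $f_{k,2k}-f$, together with their first derivatives, are uniformly $O(k^{-2})$. Each of these densities is positive on $(0,\infty)$, being the convolution of the density of $\lambda_1\xi_1^2$ with a law on $[0,\infty)$ that has $0$ in its support. This proves (a).

The characteristic function of $\|B+\mu\|^2$ is $\chi(\theta)e^z$, where $z=i\theta\sum_l\mu_l^2/(1-2i\theta\lambda_l)$. Here $\operatorname{Re}z\le0$ and $|z|\le|\theta|\,\|\mu\|^2$. The expansion in (b) follows from
\[
\Pi(\mu)-\Pi(0)=\frac1{2\pi}\int e^{-i\theta c}\chi(\theta)\frac{e^z-1}{i\theta}\,d\theta,\qquad|e^z-1-z|\le|z|^2/2 .
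\]
With (a), it gives the lower bound for small $\|\mu\|$. The bound extends to all $\mu$, because each $(\sqrt{\lambda_l}\xi_l+r\mu_l)^2$ is stochastically nondecreasing in $r\ge0$.

Since $|e^z-1|\le|z|$, the densities of $\|B+\mu\|^2$ and $Q$ differ by at most $C\|\mu\|^2$. Also $\int|g-\mathbf 1_{(c,\infty)}|\le C/M$ by \eqref{g}. This proves (c).

For (d), write
\[
\ell(t)=(1-2t)f(c)+\sum_k\frac2{\pi k}\{f_{k,2k}(c)-f(c)\}\sin2\pi kt ,
\]
and decompose $\ell_g$ in the same way. The coefficients of the series are $O(k^{-3})$, which gives the regularity. For $\tilde f=f$ and for $\tilde f=f_{k,2k}-f$, integration by parts gives
\[
\Big|\int g'\tilde f-\tilde f(c)\Big|=\Big|\int(g-\mathbf 1_{(c,\infty)})\tilde f'\Big|\le C\|\tilde f'\|_\infty/M .
\]
Summing over $k$ completes the proof. \eop

In the next two lemmas we put
\[
b(s)=\E_sg(T),\qquad b_\infty(s)=\E g(\|B+s\mu\|^2).
\]

\begin{lemma}\label{second}
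If $\|\mu\|\le R$, then $|b''(s)-b_\infty''(s)|\le CM^3N^{-1/6}\|\mu\|^2$ for $0\le s\le1$.
\end{lemma}

\pf{Lemma \ref{second}} Fix $s$ and draw full samples from $F^s$ and $G^s$. Then
\[
Z(t)=s\mu(t)+\sqrt q\,\mathbb U_m(F^s(t))-\sqrt p\,\mathbb U_n'(G^s(t)),
\]
where $\mathbb U_m$ and $\mathbb U_n'$ are independent uniform empirical processes. Put $\zeta=1+\sup_t|Z(t)|$. By \eqref{sup} and the Dvoretzky--Kiefer--Wolfowitz inequality, $\zeta=O(N^{1/6})$ in every $L^r$.

The theorem of Koml\'os, Major and Tusn\'ady \cite{KMT} provides a Brownian bridge $B_1$ with
\[
P\{\sqrt m\,\|\mathbb U_m-B_1\|_\infty>C\log m+x\}\le Ce^{-\delta x},\qquad x>0 .
\]
Choose an independent $B_2$ for $\mathbb U_n'$ in the same way. Put $B=\sqrt qB_1-\sqrt pB_2$ and $Z_\infty=B+s\mu$. The variance of $B_1(F^s(t))-B_1(t)$ is at most $\|\Delta\|_\infty$, and likewise for $B_2$. Hence
\begin{equation}\label{couple}
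\sup_t\|Z(t)-Z_\infty(t)\|_{L^r}\le C_rN^{-1/6}.
\end{equation}
In particular, $\|Z\|^2-\|Z_\infty\|^2=O(N^{-1/6})$ in $L^2$.

Next we compare $T$ with $\|Z\|^2$. Let $U_1,\dots,U_N$ be the observations, and let $P_k$ be the law of $U_k$. The average of the $P_k$ is Lebesgue measure. Let $Z^k$ be $Z$ with the contribution of $U_k$ omitted, and put $\varepsilon_k=Z^k(U_k)^2-\int(Z^k)^2dP_k$. Then
\[
T-\|Z\|^2=\frac1N\sum_k\varepsilon_k+O(\zeta N^{-1/2}).
\]
For $l\ne k$, define $\varepsilon_k^l$ in the same way with $U_l$ omitted as well. Both $\varepsilon_k$ and $\varepsilon_k^l$ have mean zero given the observations other than $U_k$. Therefore
\[
|\E\varepsilon_k\varepsilon_l|=|\E(\varepsilon_k-\varepsilon_k^l)(\varepsilon_l-\varepsilon_l^k)|\le C\E\zeta^2/N,\qquad\E\varepsilon_k^2\le C\E\zeta^4 .
\]
It follows that $T-\|Z\|^2=O(N^{-1/6})$ in $L^2$.

Every pinned configuration can be obtained from the full samples by moving at most four observations with fixed indices. By Lemma \ref{word}, this changes $T$ by $O(\zeta N^{-1/2})$. So there is a variable $\Theta$ with $\|\Theta\|_{L^2}\le CN^{-1/6}$ such that all pinned values of $T$ lie within $\Theta$ of $\|Z_\infty\|^2$. The total weight preceding the letters pinned at $t$ is $\sigma Z(t)+O(1)$.

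Consider the first line of \eqref{d2} with $\Psi=g(T)$. The four values of $T$ that occur have the form $T^*$, $T^*+d_t$, $T^*+d_v$ and $T^*+d_t+d_v$, where
\[
mn\,d_t/\sigma=2Z(t)+O(N^{-1/2}).
\]
The alternating sum of $g$ over them is $d_td_v\{g''(\|Z_\infty\|^2)+O(M^3\Theta)\}$. We have $\|Z_\infty(t)\|_{L^4}\le C(1+|\mu(t)|)$ and $\int|\mu|(1+|\mu|)\le C\|\mu\|$. By \eqref{couple} and H\"older's inequality, the first line of \eqref{d2} equals
\begin{equation}\label{off}
4\,\E\big[\langle\mu,Z_\infty\rangle^2g''(\|Z_\infty\|^2)\big]+O(M^3N^{-1/6}\|\mu\|^2).
\end{equation}

In the second line of \eqref{d2}, the three values of $T$ have the form $T^*+d+2q/(mn)$, $T^*$ and $T^*-d$, with $|d|\le C\zeta N^{-3/2}$. The second difference of $g$ is therefore
\[
\frac{2q}{mn}\{g'(\|Z_\infty\|^2)+O(M^2\Theta)\}+O(M^2\zeta^2N^{-3}).
\]
The third line is the same with $p$ in place of $q$. Since $mq^2+np^2=\sigma^2$, these two lines sum to
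\begin{equation}\label{diag}
2\|\mu\|^2\,\E g'(\|Z_\infty\|^2)+O(M^2N^{-1/6}\|\mu\|^2).
\end{equation}
The main terms of \eqref{off} and \eqref{diag} add up to $b''_\infty(s)$. \eop

For the first derivative, a one-term Edgeworth expansion would not suffice, since $\gamma$ can be much smaller than its error. We obtain the factor $\gamma$ in the error by differentiating with respect to the skewness of the labels.

\begin{lemma}\label{first}
$|b'(0)-\gamma\langle\ell,\mu\rangle|\le CM^{-1}|\gamma|\,\|\mu\|$.
\end{lemma}

\pf{Lemma \ref{first}} By Lemma \ref{deriv} we may assume that $m\ne n$. Then $|\gamma|\ge N^{-3/2}$.

\emph{Step 1: independent labels.} For $x\in\mathbb R^N$ and $0\le j\le N$, define
\[
z_j=N^{-1/2}\sum_ix_i\Big(\mathbf 1\{i\le j\}-\frac jN\Big),\qquad y=N^{-1/2}\sum_ix_i,\qquad T(x)=\frac1N\sum_jz_j^2 .
\]
If $x_i$ is the $i$th weight of a word divided by $\sqrt{pq}$, then $z_j=S_j/\sigma$, and $T(x)$ is the statistic. Fix $1\le k<N$, and let $x'$ be $x$ with its coordinates $k$ and $k+1$ exchanged. Put
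\[
\bar z=\frac{z_{k-1}+z_{k+1}}2,\qquad\Gamma(x)=\bar z\int_0^1g'\big(rT(x)+(1-r)T(x')\big)\,dr .
\]
The function $\Gamma$ is odd in $x$ and symmetric in $x_k$ and $x_{k+1}$. By Lemma \ref{word}, replacing $\Y\X$ by $\X\Y$ in positions $k,k+1$ increases $g(T)$ by $2\sigma\Gamma/(mn)$.

At $s=0$, the number of free letters before $t$ in \eqref{d1} is binomial with parameters $N-2$ and $t$. It is independent of the word that the free letters form, and this word is uniformly distributed. Hence
\begin{equation}\label{bern}
b'(0)=\int_0^1\mu(t)\sum_{k=1}^{N-1}\binom{N-2}{k-1}t^{k-1}(1-t)^{N-1-k}A_k\,dt,
\end{equation}
where
\[
A_k=2\E_0[\Gamma\mid x_k\ne x_{k+1}]=(1-1/N)\,\E_0[(x_k-x_{k+1})^2\Gamma].
\]

Let $\E^{(\kappa)}$ be the expectation under which the $x_i$ are independent, each with the two-point law of mean $0$, variance $1$ and third moment $\kappa$. The two values are $(\kappa\pm\sqrt{\kappa^2+4})/2$. They and their probabilities are smooth in $\kappa$. At
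\[
\kappa_0=(q-p)/\sqrt{pq}=\gamma\sqrt N
\]
this is the standardized Bernoulli$(p)$ law. Then $\sigma y$ is an integer, and conditioning on $y=0$ gives the null law of the word. By Stirling's formula, $P(y=0)=(1+O(1/N))/(\sigma\sqrt{2\pi})$. Put
\[
\Gamma_\theta=\Gamma\cos\theta y,\qquad J(\kappa,\theta)=\E^{(\kappa)}[(x_k-x_{k+1})^2\Gamma_\theta].
\]
Fourier inversion gives
\begin{equation}\label{inv}
A_k=\frac{1+O(1/N)}{\sqrt{2\pi}}\int_{-\pi\sigma}^{\pi\sigma}J(\kappa_0,\theta)\,d\theta .
\end{equation}
In the rest of this proof $|\kappa|\le|\kappa_0|\le C$ and $\zeta=1+\max_j|z_j|$. All moments of $\zeta$ are bounded, by Doob's inequality.

\emph{Step 2: the range $M^3\le|\theta|\le\pi\sigma$.} Choose $r$ disjoint groups of $\lfloor NM^{-4}\rfloor$ indices, avoiding $k$ and $k+1$. The maximum over $j$ of the contribution of one group to $z_j$ is $O(M^{-2})$ in every moment. Form the alternating sum of $\Gamma$ over the $2^r$ ways of setting groups to zero. As a function of $(z_j)$ with the maximum norm, $\Gamma$ has $r$th derivative at most $CM^{r+1}\zeta^{r+1}$. So the alternating sum is $O(M^{1-r})$ in $L^1$.

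One term of this sum is $\Gamma$ itself. Every other term is independent of some group. Its expectation against $(x_k-x_{k+1})^2e^{i\theta y}$ then contains a factor of modulus
\[
\big\{1-4pq\sin^2(\theta/2\sigma)\big\}^{\lfloor NM^{-4}\rfloor/2}\le e^{-\delta M^2}.
\]
With $r=401$, the contribution of this range to \eqref{inv} is $O(N^{-3})$, and hence $O(|\gamma|/M)$.

\emph{Step 3: the range $|\theta|\le M^3$.} Since $\Gamma_\theta$ is odd, $J(0,\theta)=0$. Every partial derivative of $\Gamma_\theta$ of order $r$ in $x$ is at most $CN^{-r/2}M^{3r+1}\zeta^{r+1}$. We compute $\partial_\kappa J$ one coordinate at a time.

For a smooth function $\psi$ of one variable, Taylor expansion at zero shows that
\[
\big|\partial_\kappa\E^{(\kappa)}\psi(x_1)-\psi'''(0)/6\big|\le C\sup_{|x|\le C}|\psi''''(x)|.
\]
Since $\E^{(\kappa)}(x_k-x_{k+1})^2=2$, a coordinate $i\notin\{k,k+1\}$ therefore contributes
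\[
\tfrac13\E^{(\kappa)}\partial_i^3\Gamma_\theta+O(M^{13}N^{-2}).
\]
For the other two coordinates, expand $\Gamma_\theta$ at $x_k=x_{k+1}=0$. By symmetry, the linear term is a multiple of $x_k+x_{k+1}$. The remainder and its gradient are $O(M^7\zeta^3/N)$. Since
\[
\E^{(\kappa)}(x_k-x_{k+1})^2(x_k+x_{k+1})=2\kappa,
\]
these coordinates contribute $2\E^{(\kappa)}\partial_k\Gamma_\theta+O(M^7/N)$. Altogether,
\begin{equation}\label{dk}
\partial_\kappa J=2\,\E^{(\kappa)}\Big[\partial_k\Gamma_\theta+\frac16\sum_i\partial_i^3\Gamma_\theta\Big]+O(M^{13}/N).
\end{equation}

We now pass to the Gaussian limit. Use the Skorokhod embedding and the Burkholder--Davis--Gundy inequality to construct $x$ together with a Brownian bridge $B$ and a standard normal variable $y_\infty$ independent of $B$. In this construction $z_{\lceil Nv\rceil}-B(v)$ and $y-y_\infty$ are $O(N^{-1/4})$ in every $L^r$, uniformly in $v$ and $\kappa$. Put $t=k/N$ and
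\[
\mathcal G_t(B)=B(t)g'(\|B\|^2),\qquad e_v(u)=\mathbf 1\{v<u\}+\tfrac12\mathbf 1\{v=u\}-u .
\]
Let $\mathcal D_v$ denote differentiation with respect to $B$ in the direction $e_v$.

If $|v-i/N|\le1/N$, the quantities $\bar z$, $T$, $\sqrt N\partial_iT$ and $N\partial_i^2T$ differ from
\[
B(t),\qquad\|B\|^2,\qquad2\langle B,e_v\rangle,\qquad2\|e_v\|^2
\]
by $O(N^{-1/4})$ in every $L^r$. The same holds with $T(x')$ in place of $T(x)$. Also $\sqrt N\partial_k\bar z=e_t(t)$, and $\sqrt N\partial_i\bar z=e_v(t)$ if $|i-k|>2$. By the chain rule, \eqref{dk} becomes
\[
\sqrt N\,\partial_\kappa J=2\,\E\Big[\Big(\mathcal D_t+\partial_{y_\infty}+\frac16\int_0^1(\mathcal D_v+\partial_{y_\infty})^3dv\Big)\mathcal G_t(B)\cos\theta y_\infty\Big]+O(M^{13}N^{-1/4}).
\]
Odd derivatives of $\cos\theta y_\infty$ have mean zero, and $\int e_v\,dv=0$. So the main term is $e^{-\theta^2/2}\tilde\ell(t)$, where
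\begin{equation}\label{tl}
\tilde\ell(t)=2\,\E\,\mathcal D_t\mathcal G_t(B)+\frac13\int_0^1\E\,\mathcal D_v^3\mathcal G_t(B)\,dv .
\end{equation}
Note that $|\tilde\ell|\le CM^4$. Integrate over $\kappa$ from $0$ to $\gamma\sqrt N$, and then over $|\theta|\le M^3$. Since $M^{16}N^{-1/4}\le1/M$, we obtain from \eqref{inv} and Step 2 that
\begin{equation}\label{Ak}
A_k=\gamma\{\tilde\ell(k/N)+O(1/M)\}.
\end{equation}

\emph{Step 4: $\tilde\ell=\ell_g$.} Both functions are continuous on $(0,1)$, so it suffices to compare their sine coefficients. Put $\psi_j(v)=\sqrt2\cos\pi jv$. In this step $\partial_j$ means $\partial/\partial\xi_j$. We have $\langle e_v,\phi_j\rangle=\sqrt{\lambda_j}\psi_j(v)$, so $\mathcal D_v=\sum_j\psi_j(v)\partial_j$ on smooth functionals on $\mathcal L^2[0,1]$. Moreover,
\[
\phi_k\psi_k=\phi_{2k}/\sqrt2,\qquad e_t(t)=\tfrac12-t=\sum_k\sqrt{\lambda_k}\,\phi_k(t)\psi_k(t).
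\]
Since $Q$ is even in each $\xi_j$, the first term of \eqref{tl} is
\[
2e_t(t)\E g'(Q)+4\E[B(t)\langle B,e_t\rangle g''(Q)]=\sum_k\frac{\pi k}{\sqrt2}\,\E[\partial_k^2g(Q)]\,\phi_{2k}(t).
\]
The $l$th coefficient of $t\mapsto\mathcal G_t(B)$ is $\frac{\pi l}2\partial_lg(Q)$. So the $l$th coefficient of the second term of \eqref{tl} is
\[
\frac{\pi l}6\sum_{i,j,k}\E[\partial_i\partial_j\partial_k\partial_lg(Q)]\int_0^1\psi_i\psi_j\psi_k .
\]
Here the sum is the limit of its truncations, because the partial sums of $e_v$ converge boundedly in $\mathcal L^2[0,1]$. By evenness, the four indices must form two pairs. Also $\int\psi_k^2\psi_l=\mathbf 1\{l=2k\}/\sqrt2$. Thus the coefficient is $0$ for odd $l$, and it is $\frac{\pi k}{\sqrt2}\E\,\partial_k^2\partial_{2k}^2g(Q)$ for $l=2k$. Gaussian integration by parts now gives
\[
\langle\tilde\ell,\phi_{2k}\rangle=\frac{\pi k}{\sqrt2}\,\E[\xi_{2k}^2(\xi_k^2-1)g(Q)]=\frac{\sqrt2}{\pi k}\,\E[\xi_k^2\xi_{2k}^2g'(Q)]=\frac{\sqrt2}{\pi k}\,\E g'(Q_{k,2k}).
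\]
The last equality holds because the size-biased $\chi_1^2$ law is $\chi^2_3$. Hence $\tilde\ell=\ell_g$.

By \eqref{Ak} and Lemma \ref{gauss}(d), $A_k=\gamma\{\ell(k/N)+O(1/M)\}$. Since $\ell$ is Lipschitz, the binomial average of $\ell(k/N)$ in \eqref{bern} is $\ell(t)+O(N^{-1/2})$. This completes the proof. \eop

\pf{Theorem \ref{expansion}} By the symmetry of $B$, $b_\infty'(0)=0$. Taylor's formula and Lemmas \ref{second} and \ref{first} give
\[
b(1)-b(0)=\gamma\langle\ell,\mu\rangle+b_\infty(1)-b_\infty(0)+O\big(M^{-1}(\|\mu\|^2+|\gamma|\,\|\mu\|)\big).
\]
With an error of the same order, Lemma \ref{smooth} replaces the left side by $\beta(F,G)-\alpha$. Likewise, Lemma \ref{gauss}(c) replaces $b_\infty(1)-b_\infty(0)$ by $\Pi(\mu)-\Pi(0)$. \eop

It remains to treat distant alternatives.

\begin{lemma}\label{far}
For all $F\ne G$, both $1-\beta(F,G)$ and $1-\Pi(\mu)$ are at most $C/\|\mu\|^2$, where $C$ depends only on $I$. Also $\alpha-\Pi(0)\to0$ uniformly.
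\end{lemma}

\pf{Lemma \ref{far}} The variable $\int\mu^2dH_N$ has mean $\|\mu\|^2$. Its variance is at most $N^{-1}\int\mu^4\le\|\mu\|^2$, because $|\mu|\le\sigma$. So it exceeds $\|\mu\|^2/4$ outside an event of probability $C/\|\mu\|^2$. In that case $\sqrt T\ge\|\mu\|/2-\|Z-\mu\|_\infty$. Since $\E\|Z-\mu\|_\infty^2\le C$, Markov's inequality gives the first bound. The second follows from $\|B+\mu\|\ge\|\mu\|-\|B\|$. The last claim follows from the coupling in the proof of Lemma \ref{second} with $\Delta=0$, because $f$ is bounded. \eop

\pf{Theorem \ref{balanced}} Here $\gamma=0$. Fix $R$. On $0<\|\mu\|\le R$, the ratio in \eqref{ratio} tends to $1$ uniformly, by Theorem \ref{expansion} and Lemma \ref{gauss}(b). On $\|\mu\|>R$, its numerator and denominator both equal $1-\Pi(0)+O(R^{-2})+o(1)$, by Lemma \ref{far}. The number $1-\Pi(0)=P(Q\le c)$ is bounded away from zero on $I$. Letting first $n$ and then $R$ tend to infinity proves \eqref{ratio}. The inequality follows from \eqref{ratio}, Lemma \ref{gauss}(b) and $\|\mu\|^2=nD/2$. \eop

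\pf{Theorem \ref{bias}} The bounds on $K$ follow from Lemma \ref{gauss}(a). By Lemma \ref{far}, we can fix $R$ so that $\beta>\alpha$ whenever $\|\mu\|>R$ and $N$ is large. For $\|\mu\|\le R$, Theorem \ref{expansion} and Lemma \ref{gauss} give
\[
\beta-\alpha\ge\delta\|\mu\|^2-C|\gamma|\,\|\mu\|.
\]
So only alternatives with $\|\mu\|\le C|\gamma|$ matter. For these, the same two results give
\[
\beta-\alpha=\sum_lf_l(c)\mu_l^2+\gamma\sum_k\frac{\sqrt2}{\pi k}f_{k,2k}(c)\mu_{2k}+O(\gamma^2/M).
\]
Completing the squares shows that the two sums together are at least $-\gamma^2K(c)$. Equality holds when the odd coefficients vanish and
\[
\mu_{2k}=-\frac{\gamma f_{k,2k}(c)}{\sqrt2\,\pi kf_{2k}(c)},
\]
which corresponds to \eqref{worst}. Keep only the terms with $k\le\sqrt N$. Then $\|\Delta'\|_\infty\le CN^{-1/2}$, so \eqref{adm} holds, and $\|\mu\|\le C|\gamma|$. For this alternative the two sums equal $-\gamma^2\{K(c)+O(N^{-1/2})\}$. This completes the proof. \eop

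\pf{Theorem \ref{small}} We have $2|S_k|\le\min(k,2n-k)$, and either $2|S_n|=n$ or $2|S_n|\le n-2$. So for $n\ge3$ the rejection region consists of $\X^n\Y^n$, $\X^{n-1}\Y\X\Y^{n-1}$ and the two words obtained by interchanging the letters. Let $\Psi$ be its indicator. By Lemma \ref{deriv}, $\beta_\Psi'(0)=0$ and
\[
\beta_\Psi''(0)=\iint\mathcal K(t,v)\Delta(t)\Delta(v)\,dt\,dv+\int\mathcal K_0(t)\Delta(t)^2dt,
\]
where $\mathcal K$ is bounded and $\mathcal K_0$ is a polynomial.

Let $\pi_j=\binom{2n-3}{j}2^{-(2n-3)}$ be the probability that $j$ free letters precede $t=1/2$. The word $\X^n\Y^n$ contains the consecutive triples $\X\X\Y$ and $\X\Y\Y$ after $n-2$ and $n-1$ letters. The second word contains $\X\X\Y$, $\X\Y\X$, $\Y\X\Y$ and $\X\Y\Y$ after $n-3$, $n-2$, $n-1$ and $n$ letters. By \eqref{d2}, $\mathcal K_0(1/2)$ is a positive multiple of
\[
\pi_{n-3}-\pi_{n-2}-\pi_{n-1}+\pi_n<0 .
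\]
Take $\Delta\ne0$ satisfying \eqref{adm} and supported in an interval of length $\epsilon$ around $1/2$. The double integral is at most $\epsilon\|\mathcal K\|_\infty\|\Delta\|^2$. Hence $\beta_\Psi''(0)<0$ for small $\epsilon$, and $\beta_\Psi(s)<\beta_\Psi(0)$ for small $s>0$. \eop

\pf{Theorem \ref{score}} Condition on $\mathcal S$, and let $H$ be the average of the distribution functions of $\mathcal S(X_1)$ and $\mathcal S(Y_1)$. Replace each score $x$ by $H(x-)+U\{H(x)-H(x-)\}$, with independent uniform variables $U$. This breaks ties at random and produces two continuous distributions. The original score is almost surely recovered by $H^{-1}$, so the new distributions differ exactly when the old ones do. Apply Theorem \ref{balanced} and integrate over $\mathcal S$.

If $F\ne G$, their characteristic functions differ on a nonempty open set. Their projections then differ for a set of directions of positive measure. \eop

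\end{document}
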